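# The Exact Threshold for Non-Star Strong Equilibria in Large Network Creation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network creation game, $n$ players buy edges at a price $\alpha$ each, and every player also pays the sum of her distances to the others. Janus and de Keijzer proved that all stars are strong equilibria for $\alpha\ge2$. They constructed other strong equilibria for $\alpha\ge 2n$ and asked whether any exist in between.

We show that for large $n$ their bound $2n$ can be lowered to $\lfloor n/2\rfloor+1$, and no further. For $n\ge4$ and $\alpha\ge\lfloor n/2\rfloor+1$, a balanced double star is a strong equilibrium. Our main result is the matching lower bound: there is an absolute constant $n_0$ such that, for $n\ge n_0$ and $2\le\alpha<\lfloor n/2\rfloor+1$, every strong equilibrium is a star. Hence, for $n\ge n_0$, the strong price of anarchy is exactly $1$ throughout this range. At the threshold it jumps to at least $6/5-o(1)$.

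## 1 Introduction

Many networks have no designer and are built link by link by their users. The network creation game of Fabrikant et al. [7] is the standard model of this situation. Each player chooses which edges to pay for, and weighs their price against her distances in the resulting graph.

The Nash equilibria of this game can be complicated. They include graphs built from affine planes [1], and their social cost can exceed the optimum by an unbounded factor [2]. A *strong equilibrium* must also withstand joint deviations by arbitrary sets of players. Andelman, Feldman and Mansour [3] showed that this stronger requirement limits the loss to a factor of $2$.

Janus and de Keijzer [10] began the classification of strong equilibria. They completed it for $\alpha<2$ and proved that every star is a strong equilibrium for $\alpha\ge2$. They also gave non-star strong equilibria for $\alpha\ge2n$, and asked whether such equilibria exist for $\alpha\in(2,2n)$. In this paper we answer that question, separately for each price, for all sufficiently large $n$.

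### 1.1 Our Contributions

We prove a converse to the star theorem of [10], and we find the exact price at which this converse fails. Table 1 summarizes the results.

| | $2\le\alpha<\lfloor n/2\rfloor+1$ and $n\ge n_0$ | $\alpha\ge\lfloor n/2\rfloor+1$ and $n\ge4$ |
|---|---|---|
| Strong equilibria | Exactly the stars (Theorem 2) | Include a double star (Theorem 1) |
| Strong price of anarchy | $1$ (Corollary 1) | Above $1$; at least $6/5-o(1)$ at the threshold (Corollary 1) |

*Table 1: Overview of the results.*

The constant $n_0$ does not depend on $\alpha$, and we do not compute it. Some lower bound on $n$ is necessary, since a directed five-cycle is a strong equilibrium for $2\le\alpha\le4$ (Appendix A).

The main difficulty is to exclude graphs with cycles. Expensive players would like to form a star among themselves, but they must stay close to the cheap players, who have no reason to join them. We use deviations in which the coalition attaches itself to several *hubs*. The hubs gain many free edges, and spend that gain on edges to the outsiders. When both $\alpha$ and the degrees are of order $\sqrt n$, the success of these deviations depends on constant factors, and we decide it by averaging over all players.

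Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the two theorems, Section 5 treats the strong price of anarchy, and Section 6 lists open questions.

## 2 Related Literature

The closest works are [3] and [10]. We know of no earlier characterization of the strong equilibria for large $n$ at any price $\alpha\ge2$. Coalitions have also been studied in a variant that permits disconnected networks [4] and in the bilateral game [8].

Nash equilibria with cycles exist for prices up to order $\sqrt n$ [1] and at $\alpha=n-3$ [11], while all Nash equilibria are trees for $\alpha>2n$ [6]. The price of anarchy is constant for $\alpha\le n^{1-\varepsilon}$ [5], and it tends to $1$ for fixed non-integral $\alpha>2$ [9]. Alimi et al. [2] recently showed that it is unbounded at certain prices $\alpha=o(n)$. These prices lie in the range where we prove that all strong equilibria are optimal.

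Several of our basic tools come from this literature.

- The cost formula (1) refines the free-riding bound of [10].
- Deviations in which a coalition forms a star are used in [3].
- Counting the vertices that depend on an edge goes back to [7].
- Deviations along a breadth-first tree appear in [1]. Copying another player's neighborhood is a standard move; see, e.g., [2].
- The role of $n/2$ for trees is visible in the centroid argument of [10].

## 3 Preliminaries

Each player $v\in V=[n]$ chooses a set $s_v\subseteq V\setminus\{v\}$. We write $v\to u$ if $u\in s_v$, and say that $v$ *buys* this edge and that its *head* $u$ *receives* it. The resulting undirected graph $G$ has $m$ edges and distance function $d$. The cost of $v$ is $c_v=\alpha|s_v|+\sum_w d(v,w)$.

A profile is a *strong equilibrium* if no nonempty set of players can change its strategies so that the cost of every member strictly decreases. A profile is *rational* if no edge is bought twice. Strong equilibria are rational and connected. The *strong price of anarchy* is the largest ratio between the social cost $\sum_vc_v$ of a strong equilibrium and the minimum social cost.

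Throughout, $\alpha\ge2$ and $\beta=\alpha-1$. Let $\operatorname{out}(v)$ and $\operatorname{in}(v)$ count the edges that $v$ buys and receives. Two vertices are *far* if their distance is at least $3$. With $t_+=\max\{t,0\}$, put
$$x_v(K)=\sum_{w\in K}(d(v,w)-2)_+,\qquad x_v=x_v(V).$$
In a rational profile,
$$c_v=2n-2+g_v,\qquad\text{where}\qquad g_v=\beta\operatorname{out}(v)-\operatorname{in}(v)+x_v.\tag{1}$$

We write $N(u)$ and $N[u]$ for open and closed neighborhoods, also for sets. Put
$$Y_u=V\setminus N[u],\qquad y_u=\sum_w(d(u,w)-1)_+,\qquad I_v=\sum_{u\to v}\deg(u).$$
A neighbor $v$ of $u$ has $x_v\le y_u$, with equality if $v$ is a leaf. Also, $\operatorname{in}(v)\le I_v$, and $v$ reaches at most $I_v$ other vertices by paths of length at most two that start with an edge she receives.

Primes denote values after a deviation. If a deviation asks a player to buy an edge that its other endpoint continues to buy, she skips that purchase.

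## 4 Structural Properties of Strong Equilibria

### 4.1 A Non-Star Equilibrium at the Threshold

**Example 1.** Let $n\ge4$. Player $a$ buys edges to a set $L_a$ of $\lceil n/2\rceil-1$ leaves. Player $b$ buys an edge to $a$ and edges to a set $L_b$ of $\lfloor n/2\rfloor-1$ further leaves.

**Theorem 1.** *For $n\ge4$ and $\alpha\ge\lfloor n/2\rfloor+1$, Example 1 is a strong equilibrium.*

*Proof.* Suppose that there is a profitable deviation, and let $K$ be the set of players whose strategies change. We may assume that the new profile is rational, and it must be connected. Initially $g_\ell\le\beta-2$ for $\ell\in L_a$, and $g_\ell\le\beta-1$ for $\ell\in L_b$.

For $\ell\in L_a\cup L_b$, put $\phi(\ell)=\operatorname{in}'(\ell)-\operatorname{out}'(\ell)-1$. If $\ell\notin K$, then $\phi(\ell)\ge0$, with equality only if $\ell$ is still a leaf. If $\ell\in K$, then $\operatorname{out}'(\ell)\ge1$, and (1) gives
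$$\phi(\ell)\ge x'_\ell+1\quad(\ell\in L_a),\qquad \phi(\ell)\ge x'_\ell\quad(\ell\in L_b).$$

A center $z\in\{a,b\}$ can lower her distance cost by at most $\lfloor n/2\rfloor<\alpha$. Hence $\psi(z)=\operatorname{out}(z)-\operatorname{out}'(z)\ge0$. If $z\in K$ and $\psi(z)=0$, then $\operatorname{in}'(z)>\operatorname{in}(z)$, because $x_z=0$. Since in-degrees and out-degrees have the same sum,
$$\sum_\ell\phi(\ell)+\operatorname{in}'(a)+\operatorname{in}'(b)+\psi(a)+\psi(b)=1.$$
All terms are nonnegative integers.

Suppose $a\in K$. Since $\operatorname{in}'(a)\ge2$ is impossible, $\psi(a)=1$ and all other terms vanish. Then $b$ has dropped her edge to $a$ although $\psi(b)=\operatorname{in}'(b)=0$, which is impossible. So $a\notin K$.

Connectivity now requires $\operatorname{in}'(a)\ge1$, or $\phi(\ell)\ge1$ for some $\ell\in L_a$. Thus $\psi(b)=\operatorname{in}'(b)=0$, and so $b\notin K$. It follows that $\operatorname{in}'(a)=1$ and that $\phi$ vanishes. Hence $K\subseteq L_b$, and the vertices of $L_a$ are still leaves of $a$. Any $\ell\in K$ is far from these leaves, so $\phi(\ell)\ge x'_\ell\ge1$, a contradiction. ∎

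### 4.2 The Lower Bound and Its Basic Tools

**Theorem 2.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $2\le\alpha<\lfloor n/2\rfloor+1$, a profile is a strong equilibrium if and only if it is rational and forms a star.*

The "if" direction is [10, Theorem 2]. For the converse we proceed as follows.

- We bound the diameter, the number of leaves and the out-degrees of a counterexample.
- We use hub deviations to show that it has $O(n)$ edges (Section 4.3).
- We find a vertex with only $O(\beta)$ non-neighbors, and exclude bounded prices (Section 4.4).
- For growing prices, we show that a cycle gives a profitable deviation to one player or to a pair (Section 4.4).

The first two lemmas hold in every strong equilibrium with $\alpha\ge2$.

**Lemma 1.** *Every nonempty set $K$ contains a vertex $v$ with $x_v(K)\le\beta$.*

*Proof.* Otherwise fix $z\in K$. The set $K\setminus N[z]$ is nonempty. If all its members add an edge to $z$, each such $v$ saves at least $x_v(K)+1>\alpha$ in distance. ∎

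Removing such vertices one at a time gives
$$\sum_vx_v\le2\beta n.\tag{2}$$

Let $\Gamma(a,b)=\sum_w(d(a,w)-d(b,w))_+$. This is the distance that a leaf of $a$ saves by adding an edge to $b$.

**Lemma 2.** *If distinct players $a,b$ each buy an edge to a leaf, then $\min\{\Gamma(a,b),\Gamma(b,a)\}\le\alpha-1$.*

*Proof.* Call the leaves $\ell_a$ and $\ell_b$. Since $\ell_b$ does not buy an edge to $a$, we have $\Gamma(b,a)\le\alpha$. By symmetry, assume that $a$ does not buy an edge to $b$. Let $b$ replace her edge to $\ell_b$ by an edge to $\ell_a$, and delete her edge to $a$ if she has one. Let $\ell_a$ buy an edge to $\ell_b$.

If $a$ and $b$ were not adjacent, then $b$ saves at least $2$ on $\ell_a$ and loses only $1$, on $\ell_b$. If they were adjacent, exactly $\Gamma(b,a)$ vertices were closer to $a$ than to $b$. One of them is $\ell_a$, on which $b$ saves $1$. She loses at most $1$ on each of the others and on $\ell_b$, and nothing elsewhere. Her distance cost rises by at most $\Gamma(b,a)-1<\alpha$, and she buys one edge fewer.

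So $b$ gains in both cases, and therefore $\ell_a$ does not. Since $\ell_a$ saves at least $\Gamma(a,b)+1$ in distance, this quantity is at most $\alpha$. ∎

**Standing assumption.** For the rest of Section 4, suppose that Theorem 2 is false. Fix a sequence of non-star strong equilibria with $n\to\infty$ and $1\le\beta<\lfloor n/2\rfloor$. Asymptotic notation refers to this sequence, and estimates for a set of vertices are uniform over that set. We pass to subsequences freely. The players are numbered so that $g_1\le\dots\le g_n$.

**Lemma 3.**

1. *Every vertex has a non-neighbor.*
2. *The diameter is at most $10$.*
3. *Every bridge has a leaf as an endpoint.*
4. *Each vertex is adjacent to at most $\beta$ leaves, and there are at most $2\beta$ leaves in total.*

*Proof.* (1) If some vertex were adjacent to all others, the buyer of an edge not incident to it could delete that edge and lose only $1<\alpha$.

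(2) Take $v$ with $x_v\le\beta$. At least $\lfloor n/2\rfloor+1>\alpha$ vertices are within distance $2$ of $v$. A player at distance $6$ or more from $v$ would get closer to all of them by adding an edge to $v$.

(3) Let $ab$ be a bridge with sides $A\ni a$ and $B\ni b$, where $|A|\ge|B|\ge2$. A vertex of $B$ at distance $j\ge1$ from $b$ saves at least $j|A|$ by adding an edge to $a$. Hence $|A|=|B|=n/2$, and only $j=1$ occurs. By symmetry, both $a$ and $b$ are adjacent to their whole sides. As in (1), there are no other edges. A leaf that bought her own edge would save $1$ by moving it to the other center. So the centers buy these edges, and $\Gamma(a,b)=\Gamma(b,a)=n/2>\alpha-1$ contradicts Lemma 2.

(4) If $u$ had more than $\beta$ leaves, a non-neighbor would profit from adding an edge to $u$. Lemma 1, applied to the set of leaves, gives a leaf such that at most $\beta$ leaves have a different neighbor. ∎

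Call an edge *pendant* if it has a leaf as an endpoint, and *inner* otherwise. Let $\operatorname{out}^*(u)$ count the inner edges bought by $u$. A *dependant* of an inner edge $u\to w$ is a vertex whose distance from $u$ increases when that edge is deleted.

**Lemma 4.**

1. *Every inner edge has at least $\alpha/30$ dependants.*
2. *If $u\notin U$, then $\operatorname{out}^*(u)\le2|U|+60|V\setminus N[U]|/\beta$.*
3. *$\operatorname{out}^*(u)\le120|Y_u|/\beta$.*
4. *If $u$ has $\operatorname{ch}(u)$ children in a breadth-first tree rooted at $v$, then $\operatorname{out}(u)\le\deg(v)+x_v/\beta+\operatorname{ch}(u)$.*

*Proof.* Take a breadth-first tree rooted at $u$, and call the subtrees of the neighbors of $u$ *branches*. A branch attached by an inner edge is adjacent to another branch, by Lemma 3(3). Suppose we delete the edges from $u$ to some branches, each of which is adjacent to a branch that stays attached. Then only distances to the detached branches change, and all distances from $u$ remain below $30$. Deleting one edge must cost its buyer at least $\alpha$ in distance, which proves (1).

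For (2), properly two-color a spanning forest of the adjacency graph of the branches. Player $u$ deletes her inner edges to the branches of one color, chosen so that at least half of her inner edges are deleted. She then buys edges to $U$. Now $x'_u\le30|V\setminus N[U]|$, and (2) follows from (1) of Section 3.

For (3), suppose first that $\beta\ge60$. The branch of each inner edge bought by $u$ contains at least $\alpha/30-1\ge\beta/60$ vertices of $Y_u$, which suffices. If $\beta<60$, properly two-color a spanning forest of $G-u$. Let $u$ buy edges to all of $Y_u$ and delete at least half of her inner edges, all with heads of one color. Then $x'_u=0$, so $\operatorname{out}^*(u)\le2|Y_u|$.

For (4), the case $u=v$ is trivial. Otherwise let $u$ replace her strategy by edges to her children and to $N(v)$, with $v$ in place of $u$ if $u\in N(v)$. Then $x'_u\le x_v$. ∎

Define
$$\Delta=\min_v\,(\deg(v)+x_v/\beta)\ge1.$$
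Lemma 4(4) shows that any set $S$ of players buys at most $\Delta|S|+n$ edges. Together with (2), this gives
$$(\Delta-2)n/2\le m\le(\Delta+1)n.\tag{3}$$

Let $D$ be the set of vertices of degree above $n/2$, so that $|D|=O(\Delta)$. By Lemma 4(3) and (3), we have $\operatorname{out}^*(u)=O(n/\beta)$ and $\Delta=O(n/\beta)$. By averaging, some $v\in Y_u$ has $\deg(v)+x_v/\beta=O(\Delta n/|Y_u|)$. Lemma 4(2) with $U=N(v)$ gives the same bound for $\operatorname{out}^*(u)$. Combining this with Lemma 4(3), we obtain
$$\operatorname{out}^*(u)=O(\Delta)\ \text{ for }u\notin D,\qquad \operatorname{out}^*(u)=O\big(\sqrt{\Delta n/\beta}\big)\ \text{ for all }u.\tag{4}$$

### 4.3 A Counterexample Has Linearly Many Edges

The next lemma describes the hub deviation. We write $\operatorname{in}_S(u)$ for the number of edges that $u$ receives from $S$.

**Lemma 5.** *Let $P$ and $U$ be disjoint nonempty sets. Let $Z$ consist of the players outside $P\cup U$ that buy no edge to $U$. For $u\in U$, put*
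$$k_u=\operatorname{out}(u)+\frac{|P|-\operatorname{in}_{P\cup U}(u)}{\beta}-1.$$
*Then some $w\in P$ satisfies*
$$g_w\le\beta\operatorname{out}(w)+x_w-\operatorname{in}_{P\cup U}(w)\le\beta\Big(|U|+\Big\lceil\frac n{|P|}\Big\rceil\Big)+\Big(|Z|-\sum_{u\in U}(k_u)_+\Big)_+.$$

*Proof.* Let $R=V\setminus(P\cup U)$. Each player of $P$ replaces her strategy by edges to all of $U$ and to at most $\lceil n/|P|\rceil$ vertices of $R$. These are chosen so that every vertex of $R$ has a neighbor in $P$. Each hub $u\in U$ with $k_u>0$ replaces her strategy by at most $\lceil k_u\rceil$ edges into $Z$, so that together these hubs cover as much of $Z$ as possible. All other strategies are unchanged.

A deviating hub is adjacent to all of $P$, so $x'_u=0$. She gains, because
$$g'_u<\beta(k_u+1)-|P|-\operatorname{in}_R(u)\le g_u.$$
A player $w\in P$ is within distance $3$ of the uncovered part of $Z$, and within distance $2$ of all other vertices. She still receives her edges from $R$. Thus $g'_w+\operatorname{in}_R(w)$ is at most the right-hand side in the lemma. Some $w\in P$ does not gain, and this player satisfies the claim. ∎

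**Lemma 6.** $\Delta=O(\beta)$.

*Proof.* Suppose $\Delta/\beta\to\infty$. The players with out-degree at least $\Delta/4$ number at least $n/5$, by (3) and the bound preceding it. A random subset of $k=\lfloor n/1000\rfloor$ of them spans at most $2\Delta n(5k/n)^2\le\Delta k/20$ edges in expectation. Hence there is a set of at least $k/2$ such players, each receiving at most $\Delta/10$ edges from within the set.

Split this set into $U$ and $P$ with $|U|=\lceil3000\beta\rceil$. Then $|U|=o(\Delta)=o(n)$ and $|P|\ge n/3000$. Each hub has $k_u\ge n/(3000\beta)$, so $\sum k_u\ge n$. Lemma 5 gives $\beta\Delta/4-\Delta/10\le\beta(|U|+3000)=o(\beta\Delta)$, which is false. ∎

If $\Delta\to\infty$, it follows that $\beta\to\infty$, $\Delta=O(\sqrt n)$ and $n/\beta\to\infty$. In this case any $o(n)$ players buy only $o(\Delta n)$ edges. We show first that there must then be many cheap players.

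**Lemma 7.** *If $\Delta\to\infty$, then for each fixed $c>0$ there are $\Omega(\Delta n/\beta)$ players with $g_v\le c\beta\Delta$.*

*Proof.* Suppose that the set $Q$ of these players has size $o(\Delta n/\beta)$, which is $o(n)$. Let $U$ consist of $\lfloor c\Delta/2\rfloor$ vertices of in-degree $O(\Delta)$, and let $P=V\setminus(Q\cup U)$. Then $k_u\ge n/(2\beta)$, so $\sum k_u\ge|Q|\ge|Z|$. Lemma 5 yields $w\notin Q$ with $g_w\le\beta(c\Delta/2+2)$, a contradiction. ∎

For an edge $v\to u$, let $\rho(v,u)$ be the number of players $w\le v$ with $w\to u$. As $v$ ranges over the in-neighbors of $u$, it takes the values $1,\dots,\operatorname{in}(u)$.

**Lemma 8.** *It is impossible that $\Delta\to\infty$ and $\Delta=o(\beta)$.*

*Proof.* Call an edge $v\to u$ *light* if $\rho(v,u)+\operatorname{out}(u)\le\beta/2$.

*Step 1: there are $o(\Delta n)$ light edges.* Choose $\omega\to\infty$ with $\omega=o(\Delta)$ and $\omega\Delta=o(\beta)$. There are $o(n)$ leaves, and $D$ buys $O(\Delta n/\beta)=o(n)$ inner edges. By (4), the sum of $I_v$ over the non-leaves that receive no edge from $D$ is $O(\Delta^2n)$. So all but $o(n)$ players $v$ satisfy
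$$I_v\le\omega\Delta^2,\qquad\operatorname{out}(v)\le2\Delta,\qquad n-v\ge n/\omega.$$

Suppose that such a player $v$ buys $\lambda$ light edges. Let $U$ consist of $v$ and the heads of her other edges, and let $P=\{w:w>v\}\setminus U$. Then $|P|\ge n/(2\omega)$ and $k_u\ge\operatorname{out}(u)-2$.

Every vertex of $Z$ precedes $v$. It is far from $v$, or adjacent to an in-neighbor of $v$, or receives an edge from $U$, or is adjacent to the head of a light edge of $v$. Therefore
$$|Z|-\sum_{u\in U}(k_u)_+\le x_v+I_v+\lambda\beta/2+O(\Delta).$$
Since $g_v\le g_w$ for all $w\in P$, Lemma 5 gives
$$\beta\operatorname{out}(v)-I_v+x_v\le\beta(\operatorname{out}(v)-\lambda+O(\omega))+x_v+I_v+\lambda\beta/2.$$
So $\lambda=O(\omega+\omega\Delta^2/\beta)=o(\Delta)$. The remaining $o(n)$ players buy $o(\Delta n)$ edges.

*Step 2: few vertices have large degree.* Let $H=\{u:\deg(u)\ge\beta/2\}$, which contains $D$. A vertex with out-degree above $\beta/4$ lies in $D$ or has more than $\beta/8$ leaves, so there are $O(\Delta)$ of these. Every other vertex of $H$ receives at least $\lfloor\beta/4\rfloor$ light edges. Hence $|H|=o(\Delta n/\beta)$. Moreover, every edge with head outside $H$ is light.

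*Step 3: some cheap player yields a small set that dominates nearly everything.* Let $c=10^{-3}$. The set $H$ buys $O(\Delta|H|+\Delta n/\beta)=o(\Delta^2n/\beta)$ inner edges. Thus only $o(\Delta n/\beta)$ vertices receive more than $c\Delta$ edges from $H$.

For $v\notin H$, put $J_v=\sum_{u\to v,\,u\notin H}\deg(u)$. For $u\notin H$, let $t_u$ count the inner edges from $u$ into $V\setminus H$. Then $t_u=O(\Delta)$ and $\sum t_u=o(\Delta n)$. Split $\deg(u)$ into inner edges bought, edges received and pendant edges bought. The first part is $O(\Delta)$, and the other two sum to $o(\Delta n)$ over $u\notin H$. So the sum of $J_v$ over non-leaves $v\notin H$ is at most
$$2\beta+\sum_{u\notin H}t_u\deg(u)=o(\Delta^2n).$$
Leaves have $J_v<\beta/2$. Thus only $o(\Delta n/\beta)$ vertices outside $H$ have $J_v>c\beta\Delta$.

By Lemma 7, some $v\notin H$ has $g_v\le c\beta\Delta$, $J_v\le c\beta\Delta$ and $\operatorname{in}_H(v)\le c\Delta$. In particular, $\operatorname{out}(v)+x_v/\beta\le c\Delta+1$. Let $U$ consist of $v$, the set $s_v$, and the in-neighbors of $v$ in $H$. Then
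$$|U|\le2c\Delta+2,\qquad|V\setminus N[U]|\le x_v+J_v\le2c\beta\Delta+\beta.$$
By Lemma 4(2), each $u\notin U$ has $\operatorname{out}^*(u)\le\Delta/8+64$. So $m\le\Delta n/8+o(\Delta n)$, contradicting (3). ∎

The remaining case is the one in which constant factors matter.

**Lemma 9.** *It is impossible that $\Delta\to\infty$ and $\Delta=\Theta(\beta)$.*

*Proof.* *Step 1: setup.* Here $\beta=O(\sqrt n)$, so every out-degree is $O(n/\beta)$. Let $\omega=\Delta^{1/4}$, and let $\tau$ be the $\lceil n/\omega\rceil$-th largest out-degree. Since a set $S$ buys at most $\Delta|S|+n$ edges, (3) gives
$$\Delta/2-o(\Delta)\le\tau\le\Delta+\omega.$$

Call a vertex *giant* if its in-degree is at least $n^{3/4}$. There are $O(n^{3/4})$ giants, whereas $n/\omega=\Omega(n^{7/8})$. So at least $2\tau$ non-giants have out-degree at least $\tau$. Call these *spare*. Let $\sigma_v$ count the edges that $v$ buys to non-giants.

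Call $v$ *typical* if
$$\operatorname{out}(v)\le\tau,\qquad x_v\le\omega\beta,\qquad\operatorname{in}(v)\le\omega\beta,\qquad n-v\ge n/\omega.$$
All but $O(n/\omega)$ players are typical. A typical player is not giant, and has $\deg(v)\ge\Delta-\omega\ge\tau-2\omega$.

For typical $v$ and $1\le|U|\le\tau$, Lemma 5 with $P=\{w:w>v\}\setminus U$ gives
$$\beta(\operatorname{out}(v)-\omega)\le\beta(|U|+2\omega+1)+\Big(|Z|-\sum_{u\in U}(k_u)_+\Big)_+.\tag{5}$$
Here $Z\subseteq\{1,\dots,v\}$. Taking $U=\{v\}$, we obtain
$$\operatorname{out}(v)\le v/\beta+O(\omega).\tag{6}$$

*Step 2: an inequality for one player.* For every $v$, define
$$B_v=\{w\le v:s_w\cap s_v=\emptyset\},$$
$$\Phi_v=\sum_{u\in s_v}\Big[\operatorname{out}(u)+\big(\tau-\operatorname{out}(u)-\rho(v,u)\big)_+\Big]+\frac{\sigma_v(n-v)}{\beta}.$$
Note that $\Phi_v=O(\operatorname{out}(v)\,n/\beta)$. We claim that every typical $v$ satisfies
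$$\Phi_v\le|B_v|+o(n).\tag{7}$$
This is immediate if $\operatorname{out}(v)\le\omega^2$, so assume otherwise.

Form $U_0$ from $s_v$ by replacing each $u$ with $\operatorname{out}(u)+\rho(v,u)<\tau$ by a different spare vertex outside $s_v$. Let $r$ be the sum of $\rho(v,u)$ over the replaced vertices. At most $|B_v|+r$ players $w\le v$ buy no edge to $U_0$.

Put $\tilde k_u=\operatorname{out}(u)$ for giants, and $\tilde k_u=\operatorname{out}(u)+(n-v)/\beta$ for other vertices. By construction,
$$\sum_{u\in U_0}\tilde k_u\ge\Phi_v+r.$$

Assign each player $w\le v$ that buys an edge to $U_0$ to one such head. Obtain $U$ from $U_0$ by removing the $j=\lceil3\omega\rceil+2$ hubs with the fewest assigned players. Then
$$|Z|\le|B_v|+r+jn/\omega^2=|B_v|+r+o(n).$$
Each hub has $\tilde k_u=O(n/\beta)$, and each $u\in U$ has $k_u\ge\tilde k_u-O(n^{3/4}/\beta)$. Hence
$$\sum_{u\in U}k_u\ge\Phi_v+r-O(jn/\beta)-O(n^{3/4})=\Phi_v+r-o(n).$$
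Since $|U|=\operatorname{out}(v)-j$, inequality (5) forces $|Z|>\sum_U k_u$. This proves (7).

*Step 3: summation.* The atypical players buy $o(\Delta n)$ edges. They therefore contribute $o(n^2)$ to $\sum\Phi_v$ and to $\sum\sigma_v^2$. In particular, $\sum_v\Phi_v\le\sum_v|B_v|+o(n^2)$.

Let $M=\sum_v\sum_{u\in s_v}\operatorname{out}(u)$ be the number of directed paths with two edges. Only $o(n^2)$ pairs of vertices are far, are adjacent, or contain a giant. Any other pair with disjoint strategies is joined by a directed two-edge path, or consists of two non-giants with a common in-neighbor. Therefore
$$\sum_v|B_v|\le M+\tfrac12\sum_v\sigma_v^2+o(n^2).$$

The term $M$ also occurs in $\sum\Phi_v$, and it cancels. A typical $u$ has $\operatorname{in}(u)\ge\tau-\operatorname{out}(u)-2\omega$, so
$$\sum_{v\to u}\big(\tau-\operatorname{out}(u)-\rho(v,u)\big)_+=\sum_{i=1}^{\operatorname{in}(u)}(\tau-\operatorname{out}(u)-i)_+\ge\tfrac12(\tau-\operatorname{out}(u))^2-O(\Delta).$$
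We conclude that
$$\sum_{v\text{ typical}}\tfrac12(\tau-\operatorname{out}(v))^2\le\sum_{v\text{ typical}}\Big(\tfrac12\sigma_v^2-\frac{\sigma_v(n-v)}\beta\Big)+o(n^2).\tag{8}$$

*Step 4: comparing the two sides.* Summing (6) gives $m\le n^2/(2\beta)+o(\Delta n)$, while (3) gives $m\ge\tau n/2-o(\Delta n)$. Thus $n\ge(1-o(1))\beta\tau$. Note also that $\beta\tau^3=O(n^2)$. By (6), the left side of (8) is at least
$$\sum_{v=1}^n\tfrac12(\tau-v/\beta)_+^2-o(n^2)=\frac{\beta\tau^3}6-o(n^2).$$
Since $\sigma_v\le\tau$ for typical $v$, the right side is at most
$$\sum_{q\ge0}\tau\,(\tau/2-q/\beta)_++o(n^2)=\frac{\beta\tau^3}8+o(n^2).$$
Hence $\beta\tau^3=o(n^2)$, that is, $\tau^2=o(n)$.

Now (8) shows that the sum of $\sigma_v(n-v)$ over typical $v$ is $o(\Delta n^2)$. For any fixed $\varepsilon>0$, the typical players with $n-v<\varepsilon n$ buy at most $(\varepsilon n+1)\tau$ edges. It follows that $\sum_v\sigma_v=o(\Delta n)$.

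Typical players are not giant, so all but $o(n)$ of them have in-degree at most $\Delta/4$. These have out-degree at least $\Delta/2$, and hence $g_v>\beta\Delta/4$. As $\Delta n/\beta=\Theta(n)$, this contradicts Lemma 7. ∎

Lemmas 6, 8 and 9 give the following.

**Proposition 1.** *$\Delta=O(1)$, and hence $m=O(n)$.*

### 4.4 There Is No Sparse Counterexample

We now have $|D|=O(1)$, and (4) holds with $\Delta=O(1)$.

**Lemma 10.** *Suppose $\beta=o(n)$. There is no set $X$ of size $o(n/\beta)$ such that every $v\notin X$ buys at least two edges into $X$ or has $x_v>\beta$.*

*Proof.* Given such a set, choose $z\notin X$ of degree $O(1)$. Every other player outside $X$ deletes her edges into $X$ and adds an edge to $z$. Player $z$ adds edges to $X$, and is then adjacent to everyone.

No deviating player loses an edge that she receives. So all of them except $z$ gain, by (1). Player $z$ pays $\beta|X|=o(n)$ in (1) and receives $n-o(n)$ new edges, so she gains too. ∎

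**Lemma 11.** *Some vertex has $O(\beta)$ non-neighbors.*

*Proof.* Let $h=\min_u|Y_u|$, and suppose that $h/\beta\to\infty$. Then $\beta=o(n)$. Let $C\ge1$ be a constant that bounds $\operatorname{out}^*$ outside $D$. Let $X$ consist of

- $D$ and all vertices of degree at least $h/(4C)$;
- the heads of inner edges bought by $D$;
- all other non-leaves with $I_v\ge h/4$.

The sum of $I_v$ over non-leaves that receive no edge from $D$ is $O(n)$. Hence $|X|=O(n/h+\sqrt{n/\beta})=o(n/\beta)$.

Every leaf has $x_v\ge h>\beta$. Now let $v\notin X$ be a non-leaf that buys at most one edge into $X$. Within two steps she reaches at most $n-h$ vertices through that edge, herself included. She reaches at most $h/4$ through her other inner edges, at most $h/4$ through edges she receives, and at most $\beta$ leaves of her own. So $x_v\ge h/2-\beta>\beta$. This contradicts Lemma 10. ∎

From now on, $a$ is a vertex minimizing $y_a$, and $Y=Y_a$. Since $y_u\le9|Y_u|$ for every $u$, we have $y_a=O(\beta)$. Any other player can add an edge to $a$, so $x_u\le\beta+y_a$. Together with Lemma 4(2) for $U=\{a\}$ and Lemma 4(3) for $u=a$, this gives
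$$|Y|=O(\beta),\qquad x_u=O(\beta),\qquad\operatorname{out}^*(u)=O(1)\qquad\text{for all }u.\tag{9}$$

**Lemma 12.** $\beta\to\infty$.

*Proof.* Suppose $\beta=O(1)$. Let $X$ consist of $a$, the set $Y$, the leaves, and the heads of all edges bought by $Y\cup\{a\}$. Then $|X|=O(1)$. A player outside $X$ buys her edge to $a$ and all her edges to $Y$. Let $S$ be the set of players outside $X$ that have a neighbor in $Y$, and let $W=V\setminus(X\cup S)$.

No $w\in W$ receives an edge. Indeed, its buyer would lie in $N(a)$, and deleting it would only raise her distance to $w$ by $1$. So each $w\in W$ buys an edge besides the one to $a$, and we *mark* one such edge. If $|W|=O(1)$, then $X\cup W$ contradicts Lemma 10. So assume $|W|\to\infty$.

Let $S_0\subseteq S$ consist of the players that receive at least $\beta$ marked edges. Then $|S_0|\le|W|/\beta$. Choose $z\in Y$ adjacent to at least $|S_0|/|Y|$ of them. Consider the following deviation.

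- Each player of $W$ replaces her edge to $a$ and her marked edge by an edge to $z$.
- Each player of $S\setminus S_0$ replaces all her edges into $Y\cup\{a\}$ by one edge to $z$.
- Player $z$ adds edges to her non-neighbors in $X\cup S_0$.

Afterwards $z$ is adjacent to everyone. Each player of the first two kinds buys at least one edge fewer and loses fewer than $\beta$ received edges, so she gains. The cost of $z$ changes by at most
$$(1-1/|Y|)\,|W|+O(1)-|W|<0.$$
This is a contradiction. ∎

**Lemma 13.** *For each fixed $\varepsilon>0$, only $O(1)$ non-leaves have $I_v>\varepsilon\beta$.*

*Proof.* Every far pair meets $Y$, so $\sum_vx_v=O(\beta^2)$ by (9). Let $A$ consist of $Y$ and the vertices with $x_v\ge\beta/60$. Then $|A|=O(\beta)$.

Consider an inner edge $v\to u$ with $v\notin A$ and $u\ne a$. By Lemma 4(1), at least $\beta/60-1$ of its dependants are at distance exactly $2$ from $v$. They are neighbors of $u$. They lie in $Y$, since $v\in N[a]$ stays within distance $2$ of $N[a]$ when the edge is deleted.

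Only $O(1)$ vertices $u$ can have this many neighbors in $Y$. Indeed, there are $O(\beta)$ edges that are pendant or bought by $Y$, and $u$ herself buys $O(1)$ inner edges. Let $H$ consist of these vertices and $a$. An edge with head outside $H$ is pendant or is an inner edge bought by $A$, so there are $O(\beta)$ such edges.

Only $O(1)$ non-leaves lie in $H$ or receive an edge from $H$. The sum of $I_v$ over the other non-leaves is at most $\sum_{u\notin H}t_u\deg(u)$, where $t_u$ counts the edges from $u$ to non-leaves outside $H$. We have $t_u=O(1)$ and $\sum t_u=O(\beta)$. Also $\deg(u)\le|H|+e_u$, where $e_u$ counts the edges at $u$ with head outside $H$, and $\sum e_u=O(\beta)$. So the sum is $O(\beta)$, and the lemma follows. ∎

**Lemma 14.** *Suppose $y_a\ge\beta$, and fix $0<\varepsilon<1/30$. For every $u$, the set $Y_u$ contains at least $\varepsilon\beta/200$ leaves whose edge is bought by a neighbor $b$ with $y_b\le(1+\varepsilon)\beta+1$.*

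*Proof.* Let $Q=\{v\in Y_u:g_v\le(1+\varepsilon)\beta\}$, and suppose $|Q|<\varepsilon\beta/100$. Let $Q^*$ consist of $Q$ and its ancestors within $Y_u$ in a breadth-first tree rooted at $u$. Then $|Q^*|\le9|Q|<\beta/9\le|Y_u|$.

Let all players of $Y_u\setminus Q^*$ switch to the strategy $\{u\}$. The tree on $N[u]\cup Q^*$ survives, so each of them has $x'_v\le9|Q^*|<\varepsilon\beta$ and gains. Therefore $|Q|\ge\varepsilon\beta/100$.

Suppose that $v\in Q$ is a non-leaf with $I_v\le\varepsilon\beta$. Then $\beta\operatorname{out}(v)+x_v\le(1+2\varepsilon)\beta$, so $\operatorname{out}(v)\le1$. If $\operatorname{out}(v)=0$, then $x_v\ge n-1-\varepsilon\beta$, which is too large because $n>2\beta$. If $s_v=\{b\}$, then $|Y_b|\le x_v+I_v\le3\varepsilon\beta$. This gives $y_b\le27\varepsilon\beta<y_a$, contrary to the choice of $a$.

By Lemma 13, all but $O(1)$ vertices of $Q$ are therefore leaves. A leaf with neighbor $b$ has $g=\beta+y_b\ge2\beta$ if she buys her edge, and $g=y_b-1$ otherwise. The claim follows. ∎

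By the minimality of $y_a$, we have in all cases
$$y_a\le(1+o(1))\beta.\tag{10}$$

**Lemma 15.** *There is no edge $v\to b$ with $v\in N(a)$ and $b\ne a$ such that some shortest path from $a$ to $b$ avoids $v$.*

*Proof.* Suppose there is one. Then $av$ and $vb$ lie on a cycle, so both are inner. Let $d'$ be the distance in $G-vb$. Distances from $a$ are unchanged, so $d'(v,w)\le1+d(a,w)$ for every $w$. Since $v$ does not profit from deleting the edge,
$$\beta+x_v\le x'_v\le y_a\le(1+o(1))\beta.$$
Thus $y_a\ge\beta$ and $x_v=o(\beta)$. Moreover, all but $o(\beta)$ vertices $w\in Y_a$ satisfy
$$d'(v,w)=1+d(a,w)\ge3\qquad\text{and}\qquad d(v,w)\le2.\tag{11}$$

These vertices lie in $N[b]$. For every fixed $\varepsilon$, they include one of the leaves given by Lemma 14 for $u=a$. Hence $b$ buys an edge to a leaf, and $y_b\le(1+o(1))\beta$.

Suppose that $a$ bought the edge $av$. Each dependant $w\ne v$ would lie in $Y_a$ and satisfy $d'(v,w)=d(a,w)-1$, because distances from $a$ are the same in $G-vb$. By (11) there would be only $o(\beta)$ dependants, contrary to Lemma 4(1). So $v\to a$.

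Each dependant $w$ of $v\to b$ has $d(v,w)=1+d(b,w)$ and $d'(v,w)\le1+d(a,w)$. The total increase is at least $\alpha$, so $\Gamma(a,b)\ge\alpha$.

We now know that $v\in N(b)$, that $v\to a$, and that $y_b\le(1+o(1))\beta$. Lemma 14 also applies to $u=b$. So we may repeat the argument with $a$ and $b$ exchanged. It shows that $a$ buys an edge to a leaf and that $\Gamma(b,a)\ge\alpha$. This contradicts Lemma 2. ∎

*Proof of Theorem 2.* Fix a breadth-first tree rooted at $a$. By Lemma 15, the set $N(a)$ is independent, every non-tree edge is bought by a player in $Y$, and each vertex of $Y$ receives at most one edge from $N(a)$. By (9), each vertex of $Y$ therefore has $O(1)$ neighbors in $N(a)$, and only $O(|Y|)$ edges meet $Y$. It follows that
$$x_v(N(a))\ge|N(a)|-O(\deg(v))\qquad\text{for all }v\in Y.\tag{12}$$

Some $v\in Y$ has degree $O(1)$. She does not profit from adding an edge to $a$, so $|N(a)|\le\beta+O(1)$. By (10),
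$$n-1=|N(a)|+|Y|\le\beta+O(1)+y_a\le(2+o(1))\beta\le n+o(n).$$
Thus $\beta$, $|N(a)|$, $|Y|$ and $y_a$ all equal $n/2+o(n)$. In particular, only $o(n)$ vertices have depth at least $3$.

By Lemma 3(3), $G$ is not a tree. Choose a non-tree edge $v\to t$ as follows. If there are $\Omega(n)$ non-tree edges, they have $\Omega(n)$ distinct buyers, and we take $v$ of depth $2$ and degree $O(1)$. If there are $o(n)$, then every vertex of $Y$ has degree $o(n)$, and we take any non-tree edge.

Let $v$ replace this edge by an edge to $a$. The tree survives and $v$ does not gain, so (12) gives
$$y_a\ge x'_v\ge x_v\ge|N(a)|+x_v(Y)-o(n).$$
Hence $x_v(Y)=o(n)$ and $x'_v\ge y_a-o(n)$. So all but $o(n)$ vertices of $Y$ are within distance $2$ of $v$ before the swap, and far from $v$ after it. These vertices lie in $N[t]$. In the second of our two cases this forces $t\in N(a)$, so $v$ has depth $2$ in both cases.

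Let $p\in N(a)$ be the parent of $v$. Then $p\ne t$, and the edge $pv$ is inner.

If $v$ buys $pv$, let her replace it by an edge to $a$. She is then adjacent to $a$ and $t$, whose neighborhoods cover all but $o(n)$ vertices. Her distances remain bounded, so $x'_v=o(n)<x_v$, and she gains.

If $p$ buys $pv$, consider deleting it. Every vertex other than $v$ of depth at most $2$ stays within distance $3$ of $p$. So each dependant lies in $N[v]$ or has depth at least $3$. There are only $o(n)$ such vertices, contrary to Lemma 4(1).

Both possibilities are contradictory, so the standing assumption is false. ∎

## 5 The Strong Price of Anarchy

**Corollary 1.** *For $n\ge n_0$ and $2\le\alpha<\lfloor n/2\rfloor+1$, the strong price of anarchy is $1$. For $n\ge4$ and $\alpha\ge\lfloor n/2\rfloor+1$, it is at least*
$$1+\frac{2(\lceil n/2\rceil-1)(\lfloor n/2\rfloor-1)}{(n-1)(2n+\alpha-2)}.$$
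*At $\alpha=\lfloor n/2\rfloor+1$, this bound tends to $6/5$ as $n\to\infty$.*

*Proof.* By (1), the social cost of a connected rational profile is $2n(n-1)+(\alpha-2)m+\sum_vx_v$. Stars minimize it, with value $(n-1)(2n+\alpha-2)$. Theorem 2 gives the first claim. Example 1 is a tree with $\sum_vx_v=2|L_a||L_b|$, so Theorem 1 gives the second. ∎

## 6 Discussion

Together with [3, 10], Theorem 2 determines all strong equilibria of large games with $0<\alpha<\lfloor n/2\rfloor+1$. Theorem 1 shows that the description by stars cannot be extended. Two questions arise from the proof.

- What is the least possible $n_0$, and what are the exceptional equilibria below it?
- Several of our deviations involve almost all players. How large must the permitted coalitions be for Theorem 2 to hold?

## Appendix A: A Small Strong Equilibrium That Is Not a Tree

**Proposition 2.** *For $n=5$ and $2\le\alpha\le4$, the five-cycle in which each player buys the edge to her successor is a strong equilibrium.*

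*Proof.* Each player has $g_v=\beta-1$. Consider a profitable deviation to a rational profile. A deviating player who buys at least two edges must receive at least three, which is impossible with five vertices. So everyone buys at most one edge, and by connectivity at most one player buys none.

Let $K$ be the set of players who change strategy and still buy an edge. If $K$ is empty, a single player has deleted her edge. She then has $g'_v=2\ge\beta-1$ and does not gain.

Otherwise, each member of $K$ must receive at least two edges. The members of $K$ buy $|K|$ edges in total, and each receives at most one edge from outside $K$, namely from an unchanged predecessor. So all edges bought by $K$ end in $K$, and no two members are consecutive on the cycle. The first fact and rationality give $|K|\ge3$, while the second gives $|K|\le2$. ∎
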